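# How uniform can a sigmoid GNN be? A log-log gap theorem for GC2 queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) with sigmoid or tanh activation cannot express all GC2 queries uniformly, yet bounded weights and $O(\log\log\Delta)$ neurons suffice on graphs of maximum degree $\Delta$ (Khalife & Tonelli-Cueto, 2025). We prove that the log-log scale cannot be avoided, and we determine which queries require it. If a GC2 query is a Boolean combination of polynomial equations in iterated neighbor sums, then constant size and bounded weights suffice for every $\Delta$. Every other GC2 query needs $\Omega(\sqrt{\log\log\Delta})$ neurons when the weights are bounded, and weights of order exactly $\log\Delta$ when the size is a large constant. The same dichotomy holds for $\arctan$ and for $x/\sqrt{1+x^2}$. For the latter, the optimal size is $\Theta(\log\log\Delta)$. The lower bounds allow arbitrary depth, real weights and arbitrarily small margins. For an explicit query, the size bound extends to softplus and SiLU.

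## 1 Introduction

The logical study of Graph Neural Networks (GNNs) asks which vertex queries an architecture can express, and at what cost. Its basic result is that ReLU GNNs express every query of graded modal logic (GC2) *uniformly*, that is, with one network for all graphs (Barceló et al., 2020). Grohe (2021) asked whether this holds for other activations. It fails for rational ones (Khalife, 2023). Later work compares ReLU with eventually constant activations (Barceló et al., 2026a;b) and treats mean aggregation (Schönherr & Lutz, 2025); see Kuusisto & Lutz (2026) for a survey. At the other extreme, Grohe (2024) characterizes bounded-depth families of GNNs whose size grows polynomially with the graph.

Khalife & Tonelli-Cueto (2025) found a regime between these two. They showed that sigmoid and tanh GNNs cannot uniformly express the query "every neighbor has degree at least two". They also showed that $O(\log\log\Delta)$ neurons express any GC2 query on graphs of maximum degree $\Delta$, and called this *almost-uniform expressivity*. This leaves open their question of how large the network has to be. The true cost might have been $\log^*\Delta$, and it might have varied arbitrarily from query to query.

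The usual methods do not give a lower bound here. The bounds of Aamand et al. (2022) and Khalife & Basu (2023) concern piecewise polynomial networks that fail to distinguish two vertices. Analytic activations can distinguish everything that color refinement does, already with one-dimensional features (Bravo et al., 2024). A bound on the Lipschitz constant does not suffice either, since the inputs to be separated are integers. The recent bounds of Li et al. (2026) for sigmoid circuits concern functions of many Boolean inputs, which is a different setting.

**Main contributions.** For every GC2 query, we estimate the largest degree $\Delta$ that can be handled with $s$ neurons and weights at most $W$. For sigmoid and tanh, and $s,W$ above a constant, there are only two possibilities. Either every $\Delta$ can be handled, or the largest one satisfies
$$2^{\Omega(s)}\,W\;\le\;\log\Delta\;\le\;2^{O(s^2)}\,W .$$
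We describe the dividing line both algebraically and combinatorially. It is the same for all four bounded activations that we study. To our knowledge, these are the first quantitative lower bounds for expressing GC2 with sigmoid or tanh GNNs. They are sharp in $W$. They are sharp in $s$ for $x/\sqrt{1+x^2}$, while for the transcendental activations a quadratic gap remains. The main tool is a Remez-type inequality for deep networks, which bounds the value of a network at $0$ by its values at positive integers.

Section 2 gives the definitions and Section 3 states the results. Section 4 explains the lower bound and Section 5 the constructions. Section 6 lists open questions. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** Graphs are finite, simple and undirected, with a coloring $\lambda:V(G)\to[\ell]$ for a fixed $\ell$. We write $\mathcal N(v)$ for the set of neighbors of $v$, and $\log$ for the logarithm in base 2. Constants $C$, and those hidden in $O(\cdot)$, depend only on $\ell$, the query and the activation.

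**Definition 2.1 (GNN).** A GNN with activation $\sigma$ and $L\ge1$ layers computes $\xi^0(v)=e_{\lambda(v)}\in\mathbb R^\ell$ and
$$\xi^{t+1}(v)=\sigma\Big(A_t\,\xi^t(v)+B_t\sum_{w\in\mathcal N(v)}\xi^t(w)+b_t\Big)\in\mathbb R^{d_{t+1}}\qquad(0\le t<L).$$
Its output $\xi(v,G)$ is an affine function of $\xi^L(v)$. Its *size* is $d_1+\dots+d_L$. It has *weight at most* $W$ if all its parameters lie in $[-W,W]$. We always take $W\ge2$.

**Remark 2.1.** Layers with $B_t=0$ serve as hidden layers of a combination network. Consider a GNN in the format of Khalife & Tonelli-Cueto (2025), with $T$ combination networks of size at most $S$ and weight at most $W$, each having a hidden layer. Merging consecutive affine maps and adding constant neurons puts it in our format, with size $O(TS)$ and weight $O(SW^2)$.

We focus on four bounded Pfaffian activations. To each we attach a function $\omega$ and an exponent $\gamma$.

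| $\sigma$ | $\omega(W)$ | $\gamma$ |
|---|---|---|
| $\tanh$, $\ \mathrm{Sigmoid}(x)=1/(1+e^{-x})$ | $W$ | 2 |
| $\arctan$ | $\log W$ | 2 |
| $\mathrm{ISRU}(x)=x/\sqrt{1+x^2}$ | $\log W$ | 1 |

We also consider $\mathrm{softplus}(x)=\ln(1+e^x)$, $\mathrm{SiLU}(x)=x\,\mathrm{Sigmoid}(x)$ and the identity, all with $\gamma=2$. These three, together with $\tanh$ and $\mathrm{Sigmoid}$, are the *strip activations*.

**Definition 2.2 (GC2).** GC2 queries are built from the true formula and the color predicates using $\neg$, $\wedge$ and the quantifiers $\exists^{\ge N}y\,(E(x,y)\wedge\phi(y))$. The *quantifier depth* is the maximal number of nested quantifiers.

**Definition 2.3 (Constructible query).** The *polynomial embeddings* form the smallest real algebra of functions $P(v,G)$ that contains the color indicators and is closed under $P\mapsto\sum_{w\in\mathcal N(v)}P(w,G)$. A query is *constructible* if it is a Boolean combination of conditions $P(v,G)=0$, with $P$ a polynomial embedding.

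**Example 2.1.** Khalife & Tonelli-Cueto (2025) experiment with two queries:

- $Q_1$: every neighbor of $v$ has degree at least two.
- $Q_2$: $v$ is red and has a neighbor that has both a red and a blue neighbor.

The query $Q_2$ is constructible. It says that $\mathrm{Red}(v)\sum_{w\in\mathcal N(v)}\deg_{\rm red}(w)\deg_{\rm blue}(w)\neq0$. The query "every neighbor has degree at *most* two" is also constructible, using $\sum_{w\in\mathcal N(v)}(\deg w-1)^2(\deg w-2)^2$. We will see that $Q_1$ is not.

## 3 Statement of the contributions

**Definition 3.1.** A GNN *expresses $Q$ up to degree $\Delta$* if, on all graphs of maximum degree at most $\Delta$, its output is greater than $1/2$ where $Q$ holds and less than $1/2$ elsewhere. The *reach* $\Delta_Q(s,W)$ is the supremum of the $\Delta$ for which some GNN of size at most $s$ and weight at most $W$ does so.

On graphs of bounded degree a GNN takes finitely many values. Our definition therefore agrees with the usual one, which asks for outputs $\ge1-\epsilon$ or $\le\epsilon$ for some $\epsilon<1/2$. The best previous result is the following, where the weight bound can be read off the construction.

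**Theorem 3.1** (Khalife & Tonelli-Cueto, 2025). *For $\sigma\in\{\tanh,\mathrm{Sigmoid}\}$, no GNN expresses $Q_1$ on all graphs with a fixed $\epsilon<1/2$. Every GC2 query is expressed up to degree $\Delta$ with weight $O(1)$ and size $O(\log\log\Delta)$. For $\arctan$, size $O(\log\Delta)$ suffices.*

### 3.1 The gap theorem

**Theorem 3.2.** *Let $\sigma\in\{\tanh,\mathrm{Sigmoid},\arctan,\mathrm{ISRU}\}$ and let $Q$ be a GC2 query. There is a constant $C$ such that, for all $s,W\ge C$:*

*(i) if $Q$ is constructible, then $\Delta_Q(s,W)=\infty$;*

*(ii) if $Q$ is not constructible, then*
$$2^{s/C}\,\omega(W)\;\le\;\log\Delta_Q(s,W)\;\le\;2^{Cs^\gamma}\,\omega(W).$$

Solving these inequalities for $s$ or $W$ gives the cost of almost-uniform expressivity.

**Corollary 3.3.** *Let $Q$ be a GC2 query that is not constructible, such as $Q_1$. Consider the GNNs that express $Q$ up to degree $\Delta$.*

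*(a) For fixed $W\ge C$, their least size is $O(\log\log\Delta)$ and $\Omega(\sqrt{\log\log\Delta})$. For $\mathrm{ISRU}$ it is $\Theta(\log\log\Delta)$.*

*(b) For fixed $s\ge C$, their least weight is $\Theta(\log\Delta)$ for $\tanh$ and $\mathrm{Sigmoid}$, and $\Delta^{\Theta(1)}$ for $\arctan$ and $\mathrm{ISRU}$.*

Thus no GC2 query has a bounded-weight cost of order $\log^*\Delta$ or $\log\log\log\Delta$. Part (b) shows that any size lower bound must restrict the weights.

**Remark 3.1.** In case (ii), no GNN expresses $Q$ on all graphs, even without a margin. In case (i), the architecture and the weight bound are fixed, but the parameters and the margin depend on $\Delta$. So (i) does not assert uniform expressivity.

### 3.2 Unbounded activations

The log-log scale also appears for unbounded smooth activations. Suppose $\ell\ge2$, and let $Q_3$ be the query "every neighbor has at least two red neighbors".

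**Theorem 3.4.** *Let $\sigma\in\{\mathrm{softplus},\mathrm{SiLU}\}$. Every GC2 query is expressed up to degree $\Delta$ with weight $O(1)$ and size $O(\log\log\Delta)$. For every fixed weight bound, $Q_3$ requires size $\Omega(\sqrt{\log\log\Delta})$. This lower bound holds even if each neuron may use any strip activation.*

## 4 Fragile queries: the lower bound

Fix a GC2 query $Q$ of quantifier depth $d$. Let $c\ge1$ be an integer at least as large as each of its counting thresholds. We first allow a vertex to have a negative number of children.

**Definition 4.1 (Virtual trees and types).** Put $X_{-1}=\emptyset$ and $X_k=[\ell]\times\mathbb Z[X_{k-1}]$, where $\mathbb Z[Y]$ is the set of finite integer combinations of elements of $Y$. A *virtual tree* $(a,\mu)\in X_k$ has root color $a$ and children $\mu$. Ordinary rooted trees of depth at most $k$ form the subset $T_k\subseteq X_k$ in which all multiplicities, at all levels, are nonnegative.

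The *type* of $(a,\mu)\in T_k$ records $a$ and, for each type $\theta$ of $T_{k-1}$, the number of children of type $\theta$, truncated at $c$. A child type is *saturated* if it occurs at least $c$ times.

There are finitely many types at each level. The value of $Q$ at the root of a tree in $T_d$ depends only on the type of the tree (Lemma B.1).

**Definition 4.2 (Closure and fragility).** Let $\tau$ be a type with color $a$ and set $U$ of saturated child types. List its unsaturated child types, with repetitions, as $\theta_1,\dots,\theta_n$. The *closure* of $\tau$ is defined recursively by
$$\overline\tau=\big\{(a,\;x_1+\dots+x_n+\nu)\;:\;x_i\in\overline{\theta_i},\ \nu\in\mathbb Z[\overline U]\big\},\qquad \overline U=\bigcup_{\theta\in U}\overline\theta .$$
It contains every tree of type $\tau$.

The query $Q$ is *fragile* if there are a tree $T\in T_d$, a vertex $v$ of $T$, a child type $\theta$ saturated at $v$, and an ordinary tree $x\in\overline\theta$, such that attaching $x$ as a new child of $v$ changes the value of $Q$ at the root.

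**Example 4.1.** For $Q_1$, take $c=d=2$. Let $\theta$ be the type of one-colored stars with at least two leaves. Its closure contains the stars with any integer number of leaves, including the single vertex. A root with two children of type $\theta$ satisfies $Q_1$, and it stops doing so when a single vertex is attached. Hence $Q_1$ is fragile.

**Theorem 4.1.** *Let $\sigma$ be one of the four bounded activations and let $Q$ be fragile. If a GNN of size $s$ and weight at most $W$ expresses $Q$ up to degree $\Delta$, then $\log\Delta\le2^{Cs^\gamma}\omega(W)$.*

The proof has three steps. First, we place $x$ in a family $x(j)$ such that $x(0)=x$ and $x(j)$ has type $\theta$ for large $j$. Once the states of $v$ are fixed, the messages that $x(j)$ sends to $v$ are computed from $j$ by a *univariate network*. By this we mean a function
$$f(\zeta)=c_0+\sum_{i=1}^nc_i\,\sigma(z_i(\zeta)),\qquad z_i(\zeta)=a_{i0}(\zeta)+\sum_{1\le h<i}a_{ih}(\zeta)\,\sigma(z_h(\zeta)),$$
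where the $a_{ih}$ are real affine functions and the $c_i$ are arbitrary reals.

Second, we show that such a function cannot be much larger at $0$ than at the positive integers.

**Proposition 4.2 (Remez inequality).** *There is an integer $p=2^{O(n^\gamma)}$ such that, for every univariate network $f$ with $n$ neurons, every integer $j_0\ge1$ and $K=j_0+2p+1$,*
$$|f(0)|\le R\max\{|f(j)|:j=j_0,\dots,K\},$$
*where $R\ge1$ can be chosen as follows.*

*(a) If $\sigma$ is one of the four bounded activations and all coefficients of the $a_{ih}$ lie in $[-W,W]$, then $\log R=O(n^2p^2K\,\omega(W))$.*

*(b) Suppose each neuron uses a strip activation, the $a_{ih}$ with $h\ge1$ are constants in $[-W,W]$, and the slopes of the $a_{i0}$ lie in $[-W',W']$ with $W'\ge1$. Then $\log R=O(np^2KW'(CW)^n)$.*

We obtain this by combining the bounds of Khovanskii (1991) with the length–area method of Ahlfors and Cartwright (see Hayman, 1994), in a metric built from the preactivations. Karpinski & Macintyre (1997) applied Khovanskii's bounds to the VC dimension of sigmoid networks. Friedland & Yomdin (2015) prove Remez inequalities for multivalent functions on a disc.

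By duality, Proposition 4.2 implies that the effect of attaching $x$ can be reproduced exactly by changing the multiplicities of the $x(j)$ by *real* amounts of size at most $R$. The third step passes from real to integer multiplicities. It uses a Vitushkin-type count (see Yomdin & Comte, 2004).

**Lemma 4.3.** *Let $\Phi:\mathbb R^r\to\mathbb R$ be continuous, and let $P,R$ be positive integers. Suppose the zero set of $\Phi$ has at most $P$ connected components in $\mathbb R^r$ and in each affine subspace obtained by fixing some coordinates. Put $M=2R(8^rP+1)$. If $\Phi>0$ at all integer points of $[0,M]^r$, then $\Phi>0$ on $m+[-R,R]^r$ for one of these points $m$.*

Only signs are used, as in the one-in-a-box theorem of Minsky & Papert (1969). This is why we need no margin.

## 5 Upper bounds and the classification of queries

The first construction follows Khalife & Tonelli-Cueto (2025). It restores approximate truth values by iterating a map whose derivative vanishes at the fixed points $0$ and $1$. We add a first step that uses the available weight, and we obtain such a map for each of our activations.

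**Proposition 5.1.** *For the four bounded activations and every GC2 query $Q$, we have $\log\Delta_Q(s,W)\ge2^{s/C}\omega(W)$ whenever $s,W\ge C$. The same holds for softplus and SiLU with $\omega(W)=W$. The output can be taken within $1/4$ of the truth value.*

The next theorem shows that fragility is the only obstruction. Its proof defines each closure $\overline\tau$, among ordinary trees, by one polynomial equation. The closest earlier result is the fragment RGC2 of Khalife (2023), a class of queries that polynomial GNNs express.

**Theorem 5.2.** *Every GC2 query that is not fragile is constructible.*

Finally, a smooth neuron can multiply very small signals without using large weights.

**Proposition 5.3.** *For the four bounded activations and every constructible query $Q$, there is a constant $C$ with $\Delta_Q(C,C)=\infty$.*

*Proof of Theorem 3.2.* Part (i) is Proposition 5.3. A GC2 query that is not constructible is fragile by Theorem 5.2. Part (ii) then follows from Theorem 4.1 and Proposition 5.1. ∎

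Theorem 4.1 and Proposition 5.3 also show that a fragile query is never constructible. So a GC2 query is fragile if and only if it is not constructible.

## 6 Discussion and open questions

The log-log growth found by Khalife and Tonelli-Cueto is, up to a power, the only unbounded cost that a GC2 query can have for these bounded activations under a weight bound. The division into two classes does not depend on which of the four activations is used. The tail of the activation determines how size can be traded for weight.

We have not closed the gap between $\sqrt{\log\log\Delta}$ and $\log\log\Delta$ for the transcendental activations. The proof gives $\log\Delta\le(sp)^{O(1)}\omega(W)$, where $p$ bounds how often a univariate network takes a complex value. A bound $p=2^{O(s)}$ would therefore close it.

Two other questions remain. The first is the cost of constructible queries when the margin is fixed. The second concerns GELU, which oscillates on every complex strip and so escapes our method.

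## References

- A. Aamand, J. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. arXiv:2211.03232, 2022.
- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J.-P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.
- P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. *PACMMOD* 4(2), 2026a.
- P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. The Boolean power of ReLU. arXiv:2608.12617, 2026b.
- C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.
- T. De Ryck, S. Lanthaler, S. Mishra. On the approximation of functions by tanh neural networks. arXiv:2104.08938, 2021.
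- O. Friedland, Y. Yomdin. $(s,p)$-valent functions. arXiv:1503.00325, 2015.
- A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.
- M. Grohe. The logic of graph neural networks. *LICS*, 2021.
- M. Grohe. The descriptive complexity of graph neural networks. *TheoretiCS* 3, 2024.
- W. K. Hayman. *Multivalent Functions*, 2nd ed. Cambridge University Press, 1994.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54, 1997.
- S. Khalife. The logic of rational graph neural networks. arXiv:2310.13139, 2023.
- S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
- S. Khalife, J. Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of GNNs. *ICLR*, 2025. arXiv:2410.01910.
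- A. Khovanskii. *Fewnomials*. AMS, 1991.
- A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.
- J. Li, D. Reichman, R. Williams, T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.
- J. Milnor. On the Betti numbers of real varieties. *Proc. AMS* 15, 1964.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- M. Schönherr, C. Lutz. Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145, 2025.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1939.
- Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## A Facts about Pfaffian sets and proof of Proposition 4.2

Call a set *$n$-elementary* if it is a coordinate projection of the solution set in $\mathbb R^n$ of finitely many equations of three kinds: polynomial equations of degree at most two, equations $x_i=e^{x_j}$, and equations $x_i=\arctan x_j$. A strict inequality costs $O(1)$ more variables, since $x>0$ if and only if $xw=1$ and $w=y^2$ for some $y,w$.

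**Lemma A.1.** *An $n$-elementary set has $2^{O(n^2)}$ connected components. If only polynomial equations are used, it has $2^{O(n)}$.*

*Proof.* Projections do not increase the number of components. Consider Pfaffian functions on $\mathbb R^n$ of degree at most $\beta$ in a common chain of order $r$ and degree $\alpha$. Their common zero set has at most $2^{r(r-1)/2}(n(\alpha+\beta))^{O(n+r)}$ components (Khovanskii, 1991; Gabrielov & Vorobjov, 2004, §3). Apply this to the chain $(e^{x_j},\,1/(1+x_j^2),\,\arctan x_j)_{j\le n}$, which has order $3n$ and degree 3. For polynomial equations of degree at most two, Milnor (1964) gives the bound $2\cdot3^{n-1}$. ∎

We now extend the activations to complex arguments. Let $S=\{u\in\mathbb C:|\mathrm{Im}\,u|<\pi/4\}$.

- For strip activations, put $\psi(u)=u$ and $D=S$.
- For $\arctan$ and ISRU, put $\psi=\sinh$ and $D=\{z:\mathrm{Re}\,z^2>-1/2\}$.

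In both cases $\psi$ maps $S$ conformally onto $D$, and $D$ is defined by strict inequalities on harmonic functions.

**Lemma A.2.** *Each activation is holomorphic on $D$, and its graph over $D$ is $O(1)$-elementary, with only polynomial equations for ISRU. The four bounded activations satisfy $|\sigma|\le3$ on $D$. The strip activations are Lipschitz on $D$.*

*Proof.* On $S$ we have $\mathrm{Re}\,e^{\pm u}>0$ and $\mathrm{Re}\,e^{2u}>0$. So the strip activations are holomorphic, and $|\tanh|,|\mathrm{Sigmoid}|\le1$. Their derivatives are bounded on the convex set $S$; for SiLU, use that $\mathrm{Sigmoid}'$ decays exponentially in $|\mathrm{Re}\,u|$. Next, $\mathrm{ISRU}(\sinh u)=\tanh u$. The derivative of $\arctan(\sinh u)$ is $1/\cosh u$, of modulus at most $\sqrt2$ on $S$. Hence $|\arctan|\le\pi/2+\sqrt2\,\pi/4<3$ on $D$.

The graph of $e^u$ over $|\mathrm{Im}\,u|<\pi/2$ is $O(1)$-elementary, because
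$$e^u=e^{\mathrm{Re}\,u}\,k\,(1+i\vartheta),\qquad \mathrm{Im}\,u=\arctan\vartheta,\qquad k>0,\quad k^2(1+\vartheta^2)=1 .$$
This covers $\tanh$, Sigmoid and SiLU. The remaining graphs $w=\sigma(z)$ are given by:

- softplus: $e^w=1+e^z$ and $|\mathrm{Im}\,w|<\pi/2$;
- $\arctan$: $z\cos w=\sin w$ and $|\mathrm{Re}\,w|<\pi/2$;
- ISRU: $wy=z$, $y^2=1+z^2$ and $\mathrm{Re}\,y>0$. ∎

*Proof of Proposition 4.2.*

**Valency.** Consider the points $\zeta$ of the rectangle $-1<\mathrm{Re}\,\zeta<K+1$, $|\mathrm{Im}\,\zeta|<1$ at which, successively, $z_1(\zeta),\dots,z_n(\zeta)$ all lie in $D$. They form an open set. Let $\Omega$ be its component containing the real segment.

For $g\in\{z_1,\dots,z_n,f\}$ and $w\in\mathbb C$, the solutions of $g=w$ in this open set form an $O(n)$-elementary set, by Lemma A.2. If $g$ is not constant on $\Omega$, each solution in $\Omega$ is isolated and so is a component. By Lemma A.1, $g$ then takes each value at most $p=2^{O(n^\gamma)}$ times on $\Omega$. The number $p$ does not depend on $K$ or on the coefficients.

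**An interval on which $f$ is small.** We may assume that $f$ is not constant. Take any $\varepsilon$ with $\max_j|f(j)|<\varepsilon<|f(0)|$; if there is none, we are done. The equations $f=\pm\varepsilon$ have at most $2p$ solutions in $\Omega$. So $|f|<\varepsilon$ on one of the $2p+1$ intervals $[j,j+1]$ with $j_0\le j<K$. Call it $J$.

**Area.** Put $u_i=\psi^{-1}(z_i)$ and
$$\rho=\Big(1+\sum_i|u_i'|^2\Big)^{1/2}.$$
Suppose each $\mathrm{Re}\,u_i$ takes its values on $\Omega$ in an interval of length $A$. Each $u_i$ is either constant or covers a rectangle of area $\pi A/2$ at most $p$ times. Therefore
$$\iint_\Omega\rho^2\le2(K+2)+np\,\pi A/2. \tag{1}$$

**Length.** Let $t\in(\varepsilon,|f(0)|)$ be a regular value of $|f|$, which excludes only countably many $t$. We claim that $\Gamma_t=\{\zeta\in\Omega:|f(\zeta)|=t\}$ satisfies
$$\int_{\Gamma_t}\rho\,|d\zeta|\ge\pi/4. \tag{2}$$
Let $x_*$ be the last point of $[0,\min J]$ at which $|f|=t$. The component $\Gamma$ of $\Gamma_t$ through $x_*$ is either a Jordan curve or a line properly embedded in $\Omega$.

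Suppose $\Gamma$ is a Jordan curve. By the maximum principle for the harmonic functions defining $D$, the function $z_1$ maps the interior of $\Gamma$ into $D$. Then $z_2$ is holomorphic there, and the same argument applies to it. By induction, the interior lies in $\Omega$, and so $|f|<t$ on it. Near the regular point $x_*$, the set $\{|f|<t\}$ is one side of $\Gamma$, which must be the interior. Since $|f|<t$ on $(x_*,\max J]$, the curve encloses $J$. Its length is then at least 2, which gives (2).

Suppose instead that $\Gamma$ is a properly embedded line and that (2) fails. A half of $\Gamma$ starting at $x_*$ has Euclidean length less than 1, so it converges to a point $\zeta_*$ of the rectangle. Along it, each $u_i$ starts at a real value and has total variation less than $\pi/4$. So each $z_i$ converges to a point of $D$. By induction on $i$, each $z_i$ is holomorphic near $\zeta_*$ and $z_i(\zeta_*)\in D$. Thus $\zeta_*\in\Omega$, which contradicts properness. This proves (2).

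**Conclusion.** The valency bound gives $\int_{\Gamma_t}|f'|\,|d\zeta|\le2\pi tp$. By (2) and the Cauchy–Schwarz inequality,
$$\frac{(\pi/4)^2}{2\pi tp}\le\int_{\Gamma_t}\frac{\rho^2}{|f'|}\,|d\zeta| .$$
Integrate in $t$, and use the coarea formula and (1). We get
$$\log\big(|f(0)|/\varepsilon\big)=O(pK+np^2A).$$
Now let $\varepsilon$ decrease to $\max_j|f(j)|$. It remains to bound $A$.

In case (a), $|z_i|\le3nW(K+3)$ on $\Omega$. Since $|\sinh u|\ge\sinh|\mathrm{Re}\,u|$, we can take $A=O(nK\omega(W))$ for both choices of $\psi$.

In case (b), Lemma A.2 gives
$$|z_i(\zeta)-z_i(0)|\le W'|\zeta|+CW\sum_{h<i}|z_h(\zeta)-z_h(0)| .$$
So we can take $A=O(KW'(CW)^n)$, after enlarging $C$. ∎

## B Proofs of the lower bounds

**Lemma B.1.** *The value of $Q$ at the root of $T\in T_d$ depends only on the type of $T$.*

*Proof.* We show by induction that the value of a subformula at $v$ depends only on the list of types of the subtrees along the path from the root to $v$. Only the quantifier step needs comment. The list of the parent is a prefix of the list of $v$. A child of type $\theta$ has the list of $v$ extended by $\theta$. The number of such children is known up to $c$, which suffices for every threshold of $Q$. ∎

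A *weighted tree* is a finite rooted colored tree with a real multiplicity on each edge. A GNN runs on it as follows: each vertex counts its parent once, and each child with the multiplicity of the connecting edge. With nonnegative integer multiplicities, this is the run on the corresponding ordinary tree.

Given a sequence $y=(y^0,\dots,y^{L-1})$ of states, let $F(z;y)$ be the sequence of states, at times $0,\dots,L-1$, of the root of $z$ when it is given a parent with states $y$. For integer multiplicities, $F(z;y)$ depends only on the virtual tree that $z$ represents. Indeed, by induction on the depth, siblings representing the same virtual tree have the same states, so only their total multiplicity matters.

**Lemma B.2.** *Let $x\in\overline\tau$. There is a weighted tree $x(j)$ of fixed shape, with multiplicities affine in $j$ and integer coefficients, such that $x(0)$ represents $x$, and $x(j)$ is an ordinary tree of type $\tau$ for all large integers $j$.*

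*Proof.* Use induction on the level. Write $x=(a,\sum_ix_i+\sum_zm_zz)$ as in Definition 4.2, where each $z$ lies in the closure of a type in $U$. Choose a tree $t_\theta$ of each type $\theta\in U$, and put
$$x(j)=\Big(a,\ \sum_ix_i(j)+\sum_z(m_z+j)\,z(j)+\sum_{\theta\in U}j\,t_\theta\Big).$$
At $j=0$ this represents $x$. For large $j$, the $x_i(j)$ supply the unsaturated children. All other children have types in $U$, and each such type occurs at least $c$ times. ∎

*Proof of Lemma 4.3.* Put $N=8^rP+1$ and divide $[0,M]^r$ into $N^r$ closed cubes of side $2R$. Their centers and vertices are integer points. If the conclusion fails, then every cube meets the zero set $Z$ of $\Phi$, while no vertex does.

In each cube, choose a face of least dimension that meets $Z$. It has positive dimension, and $Z$ misses its relative boundary. So its relative interior contains a whole component of the intersection of $Z$ with the affine span of the face. There are at most $2^r(N+1)^{r-1}$ such spans, and each face belongs to at most $2^r$ cubes. Hence
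$$N^r\le4^r(N+1)^{r-1}P\le8^rN^{r-1}P,$$
a contradiction. ∎

*Proof of Theorem 4.1.* Let $T,v,\theta,x$ witness fragility. By Lemma B.2, take a family with $x(0)=x$ and with $x(j)$ of type $\theta$ for $j\ge j_0\ge1$. These objects depend only on $Q$.

Let $y$ be a sequence of states with entries in $[-3,3]$, and let $\varphi$ be a linear functional. Then $\zeta\mapsto\varphi(F(x(\zeta);y))$ is a univariate network with $O(s)$ neurons, whose $a_{ih}$ have coefficients $O(sW)$. Proposition 4.2(a) gives integers $K=2^{O(s^\gamma)}$ and $R$, with $\log R\le2^{O(s^\gamma)}\omega(W)$, such that
$$|\varphi(F(x;y))|\le R\max_{j_0\le j\le K}|\varphi(F(x(j);y))| .$$
Neither $K$ nor $R$ depends on $y$ or $\varphi$. By the separating hyperplane theorem, there are reals $\alpha_j(y)$ with
$$F(x;y)=\sum_{j=j_0}^K\alpha_j(y)\,F(x(j);y),\qquad\sum_j|\alpha_j(y)|\le R. \tag{3}$$

Put $r=K-j_0+1$. For $e\in\{0,1\}$ and $m\in\mathbb R^r$, let $T[e,m]$ be the weighted tree obtained from $T$ by attaching to $v$ the tree $x$ with multiplicity $e$, and each $x(j)$ with multiplicity $m_j$. Let $\Phi_e(m)$ be the output at its root minus $1/2$.

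Let $y$ be the sequence of states of $v$ in $T[1,m]$. By (3), the states of the vertices of $T[1,m]$ also satisfy all the update equations of $T[0,m+\alpha(y)]$. These equations determine the states, so
$$\Phi_1(m)=\Phi_0(m+\alpha(y)). \tag{4}$$

The weighted tree has $O(r)$ vertices. Thus the zero set of $\Phi_0$ is $O(rs)$-elementary, also after fixing some coordinates. By Lemma A.1 we can take $P=2^{O(r^2s^2)}$ in Lemma 4.3. Put $M=2R(8^rP+1)$.

For integer $m\in[0,M]^r$, the trees $T[e,m]$ are ordinary and have degree at most $rM+CK$. Suppose that $\Delta\ge rM+CK$. As $\theta$ is saturated at $v$, the type of $T[e,m]$ does not depend on $m$. By Lemma B.1 and fragility, after a common change of sign, $\Phi_0>0$ and $\Phi_1<0$ at all these integer points. By (4), each cube $m+[-R,R]^r$ then contains a point where $\Phi_0<0$. This contradicts Lemma 4.3.

Hence $\Delta<rM+CK$, and so
$$\log\Delta\le\log R+O(r^2s^2)\le2^{O(s^\gamma)}\omega(W).\qquad∎$$

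*Proof of Theorem 3.4.* The upper bound follows from Proposition 5.1. For the lower bound, fix $W$, and let $K=2^{O(s^2)}$ be as in Proposition 4.2 with $n=s$ and $j_0=1$.

We use trees made of red *hubs*, blue *hubs*, and blue *clients* of classes $0,\dots,K$.

- A client of class $j$ is adjacent to $j+1$ red hubs and $K+1-j$ blue hubs.
- Every hub, of either color, is adjacent to $m_j$ clients of class $j$.

For nonnegative integers $m_0,\dots,m_K$, unfold these rules from a red hub to depth $L+2$, counting the parent of a vertex among its prescribed neighbors. The resulting tree has degree at most $\max(K+2,\sum_jm_j)$. Its root satisfies $Q_3$ if and only if $m_0=0$.

The output at the root is given by a recursion on the states $y^t_{\rm r},y^t_{\rm b}$ of the hubs and $F^t_j$ of the clients. Both kinds of hub receive the sum $\sum_jm_jF^t_j$. A client of class $j$ receives
$$y^t_{\rm r}+(K+1)\,y^t_{\rm b}+j\,(y^t_{\rm r}-y^t_{\rm b}).$$
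This recursion makes sense for real $m_j$. Let $\Phi_e(m_1,\dots,m_K)$ be its output minus $1/2$ when $m_0=e$.

The two kinds of hub receive the same sums, and the activations are Lipschitz. So $\|y^t_{\rm r}-y^t_{\rm b}\|_\infty\le(CsW)^t$, whatever the $m_j$ are. Fix the hub states. Any linear functional of $(F^t_j)_{t<L}$ is then a univariate network in $j$, and Proposition 4.2(b) applies with $W'=(CsW)^{s+1}$. It gives $\log R=2^{O(s^2)}$.

Equations (3) and (4) follow as before, with class $0$ in place of $x$ and class $j$ in place of $x(j)$. The zero set of $\Phi_0$ is $O(Ks)$-elementary, also after fixing coordinates. Lemma 4.3 therefore gives $\log\Delta\le\log R+O(K^2s^2)=2^{O(s^2)}$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

We first find a linear combination $g$ of functions $x\mapsto\sigma(ax+b)$ with
$$g(0)=0,\qquad g(1)=1,\qquad g'(0)=g'(1)=0 .$$
It suffices to show that these four evaluation functionals are linearly independent on such functions. Suppose a combination $\Lambda$ of them vanishes on every $\sigma(ax+b)$. Differentiating $k$ times in $a$ at $a=0$ gives $\sigma^{(k)}(b)\Lambda(x^k)=0$ for all $b$. As $\sigma$ is not a polynomial, $\Lambda$ vanishes on all cubics, and Hermite interpolation shows that its coefficients are zero.

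By Taylor's theorem, there is $H\ge1$ with $|g(x)-\beta|\le H|x-\beta|^2$ for $\beta\in\{0,1\}$ and $|x-\beta|\le1$.

Let $\chi$ be the affine rescaling of $\sigma$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. For softplus and SiLU, take $\chi(x)=\sigma(x+1)-\sigma(x)$ instead. For a constant $C_0$ to be fixed below, define
$$\Theta_j(z)=g^{\circ j}\Big(\chi\big(\tfrac W{C_0}(z-\tfrac12)\big)\Big).$$
Let $\eta_j$ be the supremum of $|\Theta_j(z)-\mathbf 1[z>1/2]|$ over $|z-1/2|\ge1/4$. The tails of $\chi$ give $H\eta_0\le2^{-\omega(W)/C_1}$ for a constant $C_1$ and all large $W$. Since $H\eta_{j+1}\le(H\eta_j)^2$, we get
$$\eta_j\le2^{-2^j\omega(W)/C_1}.$$

As in Barceló et al. (2020), the truth values of all subformulas of $Q$ are computed in a constant number of rounds. In each round, every new bit has the form $\mathbf 1[z>1/2]$. Here $z$ is an integer constant plus either a signed sum of at most two bits of the vertex, or the sum of one bit over its neighbors.

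Replace this threshold by $\Theta_j$. If $\eta_j\le1/(4(\Delta+2))$, then by induction on the rounds every $z$ is within $1/4$ of its correct integer value, and every bit is within $\eta_j$ of its correct value.

Add a nonzero constant neuron to each layer. Each approximate bit is then a fixed linear combination of the neurons of one layer. So this is a GNN of size $O(j+1)$. Its weight is at most $W$ if $C_0$, and then $W$, are large enough. Taking $j$ proportional to $s$ finishes the proof. ∎

### C.2 Proof of Theorem 5.2

Let $\mathcal P_0$ be the algebra of real functions of the root color. For $k\ge1$, let $\mathcal P_k$ be the algebra of functions on $X_k$ generated by the color indicators and the maps $(a,\mu)\mapsto\sum_z\mu(z)P(z)$ with $P\in\mathcal P_{k-1}$. We use two facts about symmetric functions.

**(S1)** Let $H$ be a vector of functions in $\mathcal P_{k-1}$. Let $\Psi$ be a polynomial in $n$ vectors that is invariant under permuting them. Then some $P\in\mathcal P_k$ satisfies
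$$P(a,z_1+\dots+z_r+\nu)=\Psi(H(z_1),\dots,H(z_r),0,\dots,0)$$
whenever $r\le n$ and $H$ vanishes on the support of $\nu$. This holds because $\Psi$ is a polynomial in the power sums $\sum_iv_i^\alpha$ with $|\alpha|\ge1$ (Weyl, 1939).

**(S2)** Let $g\in\mathcal P_{k-1}$ be nonnegative on $T_{k-1}$. For a tree in $T_k$, let $e_j[g]$ be the $j$-th elementary symmetric function of the values of $g$ at its children. By Newton's identities, $e_j[g]$ is given by an element of $\mathcal P_k$. It vanishes if and only if fewer than $j$ children have $g>0$.

Say that a function *separates* $Y$ from $Y'$ if it equals 1 on $Y$ and 0 on $Y'$. If $P_{ij}$ separates $Y_i$ from $Y'_j$ for all $i,j$, then $1-\prod_i(1-\prod_jP_{ij})$ separates $\bigcup_iY_i$ from $\bigcup_jY'_j$. We call the sets $\overline{\theta_1},\dots,\overline{\theta_n}$ of Definition 4.2 the *slots* of $\tau$.

**Lemma C.1.** *If $\tau,\tau'$ are types of $T_k$ with disjoint closures, then some $P\in\mathcal P_k$ separates $\overline\tau$ from $\overline{\tau'}$.*

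*Proof.* We use induction on $k$. If the colors differ, take a color indicator. This covers $k=0$.

Otherwise, let $U,U'$ be the sets of saturated child types, and put $E=\overline U\cup\overline{U'}$. Call a slot *tight* if it misses $E$. Let $Y$ be a tight slot of either type. Let $Y'$ be either the empty set or a slot of the other type that misses $Y$. By induction, some function in $\mathcal P_{k-1}$ separates $Y$ from $Y'\cup E$. Let $H$ be the vector of these functions, one for each pair $(Y,Y')$. It vanishes on $E$.

Let $\tau$ and $\tau'$ have $n$ and $n'$ slots. Consider the lists $(H(x_1),\dots,H(x_n),0,\dots,0)$ of length $n+n'$, with $x_i$ in the $i$-th slot of $\tau$. Let $\Lambda$ be their affine hull, and define $\Lambda'$ in the same way for $\tau'$.

We claim that $\Lambda\cap\pi\Lambda'=\emptyset$ for every permutation $\pi$ of the positions. Suppose not. A coordinate that is constant on a set of lists is constant on its affine hull. By the choice of $H$, the permutation must therefore pair each tight slot with a slot of the other type that meets it. Choose a common element for each such pair, and an element of $E$ in each remaining slot. These choices satisfy $\sum x_i-\sum x'_i\in\mathbb Z[E]$. Hence
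$$\sum x_i+\nu=\sum x'_i+\nu'\qquad\text{for some }\nu\in\mathbb Z[\overline U],\ \nu'\in\mathbb Z[\overline{U'}].$$
So the closures meet, a contradiction.

Disjoint affine subspaces are separated by an affine function. Hence some polynomial separates $\bigcup_\pi\pi\Lambda$ from $\bigcup_\pi\pi\Lambda'$. Average it over all permutations and apply (S1). ∎

**Lemma C.2.** *For each type $\tau$ of $T_k$, there is a nonnegative $g_\tau\in\mathcal P_k$ whose zero set in $T_k$ is $T_k\cap\overline\tau$.*

*Proof.* For $k=0$, use one minus the color indicator. For $k\ge1$, keep the notation of Definition 4.2 and put $g_U=\prod_{\theta\in U}g_\theta$. Define $f_i$ and $\kappa_i$ for each slot as follows.

- If $\overline{\theta_i}$ meets $\overline U$, put $f_i=g_{\theta_i}g_U$ and $\kappa_i=0$.
- Otherwise, Lemma C.1 gives $h_i$ separating $\overline U$ from $\overline{\theta_i}$. Put $f_i=g_{\theta_i}g_U+h_i^2$ and $\kappa_i=1$.

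Each $f_i$ is nonnegative and equals $\kappa_i$ on $T_{k-1}\cap\overline U$. For $z\in T_{k-1}\setminus\overline U$, we have $f_i(z)=0$ if and only if $z\in\overline{\theta_i}$.

Take an ordinary tree of color $a$, and let $z_1,\dots,z_r$ be its children outside $\overline U$. By Definition 4.2, it lies in $\overline\tau$ if and only if the $z_j$ can be assigned to distinct slots containing them, in such a way that every unused slot meets $\overline U$.

By (S2), the necessary condition $r\le n$ is equivalent to $e_{n+1}[g_U]=0$. Apply (S1) to
$$H=(f_i-\kappa_i)_{i\le n},\qquad\Psi(v_1,\dots,v_n)=\prod_{\pi\in\mathfrak S_n}\ \sum_{i=1}^n\big(v_{\pi(i),i}+\kappa_i\big).$$
When $r\le n$, the resulting $P$ vanishes exactly when the assignment exists. So we can take $g_\tau=(1-\mathbf 1_a)+e_{n+1}[g_U]^2+P^2$. ∎

Call a subset of $T_k$ *constructible* if it is a Boolean combination of zero sets of elements of $\mathcal P_k$.

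**Lemma C.3.** *If $Q$ is not fragile, then the set of trees in $T_d$ whose root satisfies $Q$ is constructible.*

*Proof.* For $x,x'\in T_k$, write $x\equiv x'$ if replacing $x$ by $x'$ at depth $d-k$, in any tree of $T_d$, never changes the value of $Q$ at the root. By Lemma B.1, trees of the same type are equivalent, so there are finitely many classes. Replacing a child by an equivalent one preserves the class. Since $Q$ is not fragile,
$$(a,\mu)\equiv(a,\mu+z)\quad\text{if $\theta$ is saturated in $\mu$ and }z\in T_{k-1}\cap\overline\theta. \tag{5}$$
We show by induction on $k$ that every class is constructible. The case $k=0$ is clear, and the case $k=d$ is the lemma.

Let $k\ge1$. The *label* of $z\in T_{k-1}$ consists of its class and the set of types $\theta$ with $z\in\overline\theta$. By induction and Lemma C.2, the label is determined by which of finitely many functions $g_1,\dots,g_q\in\mathcal P_{k-1}$ vanish at $z$.

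Let $h$ be the number of types of $T_{k-1}$. Put $M_0=0$, $M_{i+1}=c+hM_i$ and $N=M_{2h+1}$. The *profile* of $(a,\mu)\in T_k$ records $a$ and, for every set $U$ of types:

- whether at most $N$ children lie outside $\overline U$;
- if so, the multiset of labels of these children.

There are finitely many profiles, and each defines a constructible set. To see this, for $I\subseteq[q]$ let $n_I$ count the children at which $g_U\prod_{i\in I}g_i^2>0$. Each condition $n_I<j$ is constructible by (S2). When $n_\emptyset\le N$, all the $n_I$ are at most $N$, and they determine the multiset of labels by inclusion–exclusion.

It remains to show that trees $(a,\mu)$ and $(a,\mu')$ with the same profile are equivalent. Count the children of each type in $\mu$ and in $\mu'$. These $2h$ numbers miss one of the intervals $[M_i,M_{i+1})$ with $0\le i\le2h$. Let $U$ and $U'$ be the sets of types that occur at least $M_{i+1}$ times in $\mu$ and in $\mu'$, respectively.

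At most $hM_i\le N$ children of $\mu$ lie outside $\overline U$. The profiles agree, so the same holds for $\mu'$. Hence, for each $\theta'\in U'$, at least $M_{i+1}-hM_i=c$ children of $\mu'$ have type $\theta'$ and lie in $\overline U$.

Write $\mu=\mu_0+\mu_1$ and $\mu'=\mu'_0+\mu'_1$, where $\mu_1$ and $\mu_1'$ consist of the children in $\overline U\cup\overline{U'}$. By (5), we can add to $\mu$ the members of $\mu'_1$ that lie in $\overline U$. This saturates every type of $U'$, so by (5) we can then add the rest of $\mu'_1$. Thus
$$(a,\mu)\equiv(a,\mu_0+\mu_1+\mu'_1).$$
By symmetry, $(a,\mu')\equiv(a,\mu'_0+\mu_1+\mu'_1)$. Finally, $\mu_0$ and $\mu'_0$ have the same multiset of labels, by the entry of the profile for $U\cup U'$. So the two trees are equivalent. ∎

*Proof of Theorem 5.2.* Let $\mathcal U_d(v)\in T_d$ be the tree of non-backtracking walks of length at most $d$ from $v$ in $G$. As $Q$ has quantifier depth $d$, its value at $v$ equals its value at the root of $\mathcal U_d(v)$. By Lemma C.3, it suffices to show that $v\mapsto P(\mathcal U_d(v))$ is a polynomial embedding for each $P\in\mathcal P_d$.

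For an edge $vw$, let $\mathcal U_k(w|v)$ be $\mathcal U_k(w)$ without the branch through $v$. We claim that for each $P\in\mathcal P_k$ there are finitely many polynomial embeddings $a_i,b_i$ such that
$$P(\mathcal U_k(w|v))=\sum_ia_i(w)\,b_i(v)$$
on all edges of all graphs. This holds for color indicators, and it is preserved by sums and products. If $P'\in\mathcal P_{k-1}$ has such a representation, then its sum over the children of $\mathcal U_k(w|v)$ is
$$\sum_ib_i(w)\sum_{u\in\mathcal N(w)}a_i(u)\;-\;\sum_ib_i(w)\,a_i(v),$$
which has the required form. This proves the claim. For $\mathcal U_d(w)$ the same formula holds without the second term, and it gives a polynomial embedding. ∎

### C.3 Proof of Proposition 5.3

Let $Q$ be determined by which of the polynomial embeddings $P_1,\dots,P_q$ vanish. For $I\subseteq[q]$, put $\epsilon_I=1$ if $Q$ holds when exactly the $P_i$ with $i\in I$ are nonzero, and $\epsilon_I=-1$ otherwise. For $0<\eta<1$, define
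$$P_\eta=\sum_{I\subseteq[q]}\epsilon_I\,\eta^{\,q-|I|}\prod_{i\in I}P_i^2 .$$
At a given vertex, the nonzero term with the lowest power of $\eta$ is the one with $I=\{i:P_i\ne0\}$. On graphs of degree at most $\Delta$, the vector $(P_i)_i$ takes finitely many values. So for small $\eta$, the function $P_\eta$ is positive where $Q$ holds and negative elsewhere on these graphs.

Say that a polynomial embedding $P$ is *simulated* if there is a GNN of fixed architecture, with parameters bounded uniformly in $\delta\in(0,1)$, and a linear combination $u$ of its last layer with bounded coefficients, such that
$$u=\kappa\,\delta^e\,(P+o(1))\qquad(\delta\to0)$$
at every vertex of every graph. Here $\kappa\ne0$ and $e\ge1$ are constants.

Color indicators are simulated by multiplying the input by $\delta$. Fix $b$ with $\sigma'(b)\sigma''(b)\neq0$. If $u$ and $u'$ simulate $P$ and $P'$ in the same layer, then:

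- $\sigma(b+u)-\sigma(b)$ simulates $P$ one layer later;
- $\sigma\big(b+\sum_{w\in\mathcal N(v)}u(w)\big)-\sigma(b)$ simulates the neighbor sum of $P$;
- $\sigma(b+u+u')-\sigma(b+u)-\sigma(b+u')+\sigma(b)$ equals $uu'(\sigma''(b)+o(1))$, and so simulates $PP'$;
- linear combinations are simulated after multiplying by constants and nonnegative powers of $\delta$ to equalize $\kappa$ and $e$.

These are the usual finite differences (compare De Ryck et al., 2021), except that we never divide by $\delta$.

Hence $P_\eta$ is simulated by some $u$, with an architecture and a weight bound that do not depend on $\eta$ or $\delta$. Take the output $1/2+\mathrm{sign}(\kappa)\,u$. This output depends only on $\mathcal U_L(v)$, and there are finitely many such trees of degree at most $\Delta$. Given $\Delta$, we can therefore choose $\eta$, and then $\delta$, small enough for the GNN to express $Q$ up to degree $\Delta$. ∎
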